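# A $\beta^{5/8}$ Barrier for Smoothed $L^1$ Fitting in the Inverse Potential Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an $L^1$ fit to data with impulsive noise can be approximated by a smooth fitting term of curvature at most $1/\beta$. The setting is the inverse potential problem on a cube, with a source condition, a small fixed regularization parameter, and noise on a small set away from the boundary. We show that no such smoothing, and no least-squares fit with weights at most $1/\beta$, converges faster than $\beta^{5/8}$. This holds for every nonzero pixel noise in two and three dimensions and for generic step noise in one dimension. Huber smoothing attains this order in one dimension and in radial examples in two and three dimensions. For noise with countably many values it converges like $o(\beta^{1/2})$. This cannot be improved, and every exponent in $(1/2,5/8]$ occurs as an exact order.

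**Key words.** $L^1$ data fitting, Huber smoothing, parameter identification, impulsive noise, lower bounds

**AMS subject classifications.** 65J20, 65N21, 49M15, 35R35

## 1. Introduction

Let $S$ map the coefficient of an elliptic equation to its solution, and let $y^\delta$ be an observation containing outliers. A robust reconstruction of the coefficient is a solution $u_\alpha$ of

$$\min_{u\in U}\ \|S(u)-y^\delta\|_{L^1}+\tfrac\alpha2\|u\|^2, \tag{P}$$

where $\|\cdot\|$ is the $L^2$ norm. Clason and Jin [6] approach this nonsmooth problem through the solutions $u_\beta$ of

$$\min_{u\in U}\ \int |S(u)-y^\delta|_\beta\,dx+\tfrac\alpha2\|u\|^2. \tag{P$_\beta$}$$

The Huber function $|t|_\beta$ equals $t^2/(2\beta)$ for $|t|\le\beta$ and $|t|-\beta/2$ otherwise. They solve (P$_\beta$) by a semismooth Newton method and let $\beta\to0$. Their Theorem 3.2 gives convergence along a subsequence, without a rate.

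The Newton systems contain the factor $1/\beta$, so one would like to know how much accuracy a given $\beta$ provides, and whether a different smoothing could provide more. For a measurable weight $\omega$, set

$$F_\omega(u)=\alpha u+S'(u)^*\big(\omega\,(S(u)-y^\delta)\big).$$

This is the gradient of a weighted least-squares Tikhonov functional. We define

$$E(\beta)=\inf\big\{\|u-u_\alpha\|+\|F_\omega(u)\| : u\in U,\ 0\le\omega\le1/\beta\big\}. \tag{1.1}$$

The Huber optimality system is $F_\omega(u)=0$ with $\omega=1/\max(\beta,|S(u)-y^\delta|)$. The same form arises from any convex pointwise loss whose derivative vanishes at zero and is $1/\beta$-Lipschitz, even if the loss depends on $x$ and on the data. It also arises in each subproblem of reweighted least squares with weights capped at $1/\beta$. A lower bound for $E(\beta)$ applies to all these methods, and it allows for inexact solves.

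The reconstruction error of $L^1$ fitting has been analyzed in [1, 9], but these works do not concern the smoothing error. In linear $\ell^1$ regression with finitely many data, the Huber path is eventually affine in $\beta$ [10]. For linear operators on function spaces, smoothing is a Tikhonov regularization of the box-constrained dual problem [7]. The theory of D. and G. Wachsmuth [12] and von Daniels [8] for such problems gives $o(\beta^{1/2})$ in general. It gives $O(\beta^{(1+k)/2})$ if one assumes a source condition and a measure condition with exponent $k\le1$. The converse results on the measure condition in [8] require $k>1$. We know of no earlier lower bound that covers all weights.

Under the assumptions of section 1.1, we prove the following.

- If the region of exact fit has a boundary point outside the support of the noise, then $E(\beta)\ge c\beta^{5/8}$ (Theorem 3.3).
- For noise of small support in a fixed compact subset of the domain, such a point exists for every nonzero pixel noise if $d=2,3$, and generically for step noise if $d=1$ (Theorem 3.4).
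- For noise of small support, Huber smoothing converges like $O(\beta^{5/8})$ for step noise if $d=1$, and in radial examples if $d=2,3$ (Theorems 4.3 and 4.4). The exponent in Theorem 3.3 is thus sharp in each dimension.
- For countably valued noise of small support, the rate $o(\beta^{1/2})$ holds and cannot be improved by any choice of weights. All exponents between $1/2$ and $5/8$ occur (Theorems 4.1 and 4.5).

No second-order condition is assumed. The mechanism is related to two classical phenomena in fourth-order problems: compact support [2, 3] and Fuller's chattering [13]. The residual leaves zero with quartic growth while oscillating, and weights of size $1/\beta$ cannot follow it below the length $\beta^{1/4}$.

After fixing the setting, we derive a fourth-order inequality for the fit in section 2. Section 3 contains the lower bounds, and section 4 the upper bounds and examples. Two auxiliary estimates are proved in Appendix A.

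**1.1. Model problem.** Let $\Omega=(-1,1)^d$ with $d\le3$, and let $U=\{u\in L^2(\Omega):u\ge c_0\}$ with $c_0>0$. As in the first test problem of [6], $y=S(u)$ solves

$$-\Delta y+uy=f\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega.$$

We extend all functions by even reflection to the torus $\mathbb T=(\mathbb R/4\mathbb Z)^d$ and take norms and measures there. One has $S'(u)^*p=-y(-\Delta+u)^{-1}p$.

Let $u^\dagger$ be the true coefficient. Put $y^\dagger=S(u^\dagger)$, $\psi^\dagger=u^\dagger/y^\dagger$, and $M=\|f\|_\infty/c_0$. Throughout we assume:

- **(A1)** $f$ is Lipschitz continuous and positive on $\overline\Omega$.
- **(A2)** $\inf u^\dagger>c_0$, and $u^\dagger=S'(u^\dagger)^*w$ for a Lipschitz function $w$.
- **(A3)** $\alpha>0$ is fixed and $\alpha(\|w\|_\infty+M\|\psi^\dagger\|_\infty^2)\le\frac12$.

No smallness is required of $w$. For example, (A2) holds if $f=1$ and $u^\dagger>c_0$ is smooth on $\mathbb T$.

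The maximum principle gives $0\le S(u)\le M$. For $u,\tilde u\in U$ we write

$$\tilde y=S(\tilde u),\qquad e=\tilde u-u,\qquad z=\tilde y-y.$$

Then $(-\Delta+u)z=-e\tilde y$. For bounded $u$ it follows that

$$\|z\|_\infty+\|z\|_{H^2}\le C\|e\|, \tag{1.2}$$

where $C$ depends on $\|u\|_\infty$ but not on $\tilde u$. Minimizers of (P) and (P$_\beta$) exist by the direct method.

**1.2. Noise model.** The data are $y^\delta=y^\dagger+\xi$ with $\xi\in L^\infty$, and $P$ denotes the closed support of $\xi$. We speak of *pixel noise* if $\xi$ is constant on each cell of a uniform cubical grid. This is a realization on that grid of the random-valued impulse noise in [6]. For $d=1$, *step noise* means that $\xi$ is piecewise constant with finitely many jumps. The amplitudes are arbitrary.

## 2. Structure of the $L^1$ fit

In this section all constants depend only on $d,f,c_0,u^\dagger$, and $\alpha$.

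**2.1. Optimality system.** Call $(u,p)\in U\times L^\infty$ a *stationary pair* if $\alpha u+S'(u)^*p=0$. With $\psi=\alpha^{-1}(-\Delta+u)^{-1}p$ this says $u=y\psi$, and hence

$$\Delta y=y^2\psi-f,\qquad \Delta\psi=y\psi^2-p/\alpha. \tag{2.1}$$

By (A2), $(u^\dagger,-\alpha w)$ is a stationary pair.

If $|p|\le1$, then $|\psi|\le1/(\alpha c_0)$. Hence $u$ is uniformly bounded, $y\ge\min f/\|u\|_\infty$ is uniformly positive, and $y,\psi$ are uniformly bounded in $W^{2,4}$. This space embeds compactly into $C^1$.

We use the notation

$$r=y-y^\dagger,\qquad s=\psi-\psi^\dagger,\qquad t=y-y^\delta=r-\xi.$$

The optimality system of [6] reads

$$(u,p)\text{ is a stationary pair},\qquad |p|\le1,\qquad pt=|t|. \tag{OS}$$

For (P$_\beta$), the last two conditions are replaced by $p=t/\max(\beta,|t|)$. In the next lemma, $\beta=0$ stands for (P).

**Lemma 2.1.** *If $|P|$ and $\beta\ge0$ are sufficiently small, every minimizer of* (P$_\beta$) *satisfies its optimality system. Moreover, $\|r\|_{C^1}+\|s\|_{C^1}\to0$ as $|P|+\beta\to0$, uniformly over the noise and the minimizers.*

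*Proof.* Let $e=u-u^\dagger$. Testing $(-\Delta+u^\dagger)r=-ey$ with $\psi^\dagger$ gives

$$\langle u^\dagger,e\rangle=\langle w,r\rangle-\int\psi^\dagger er\ \ge\ -\tfrac14\|e\|^2-\big(\|w\|_\infty+M\|\psi^\dagger\|_\infty^2\big)\|r\|_{L^1}.$$

Splitting the domain as in [9], we have $\|r-\xi\|_{L^1}-\|\xi\|_{L^1}\ge\|r\|_{L^1}-2M|P|$. Also $|t|-\beta/2\le|t|_\beta\le|t|$. Comparison with $u^\dagger$ and (A3) therefore yield

$$\tfrac\alpha4\|e\|^2\le2M|P|+\tfrac\beta2|\mathbb T|.$$

The first-order condition including the constraint [6, Theorem 2.7 and Remark 2.6] is $u=\max(c_0,y\psi)$, with $p$ related to $t$ as stated above. Again $y$ and $\psi$ are uniformly bounded in $W^{2,4}$, so $u$ is uniformly Lipschitz. Thus $u\to u^\dagger$ uniformly, and the constraint becomes inactive. Then $y\to y^\dagger$ and $\psi=u/y\to\psi^\dagger$ uniformly, and by compactness in $C^1$. ∎

**Lemma 2.2.** *For a stationary pair with $|p|\le1$, we have $r\in W^{4,4}\subset C^3$ and*

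$$\Delta^2r=-\alpha^{-1}y^2(p-\zeta),\qquad |\zeta+\alpha w|\le C(|r|+|\nabla r|+|s|+|\nabla s|), \tag{2.2}$$

*for some $\zeta\in W^{1,4}\subset C$.*

*Proof.* Put $a=y^2$ and $b=(y+y^\dagger)\psi^\dagger$. By (2.1),

$$\Delta r=as+br,\qquad \Delta s=-(p+\alpha w)/\alpha+y\psi^2-y^\dagger(\psi^\dagger)^2.$$

The first equation gives $r\in W^{4,4}$. Applying $\Delta$ to it, we get $\Delta^2r=-\alpha^{-1}a(p+\alpha w)+R$, where

$$R=a\big(y\psi^2-y^\dagger(\psi^\dagger)^2\big)+2\nabla a\cdot\nabla s+s\Delta a+b(as+br)+2\nabla b\cdot\nabla r+r\Delta b.$$

Since $f$ and $w$ are Lipschitz, the gradients and Laplacians of $a$ and $b$ are uniformly bounded in $W^{1,4}$. Take $\zeta=-\alpha w+\alpha R/a$. ∎

Let $G$ be the open set $\{|\zeta|<3/4\}$. By (2.2) there are constants $0<\kappa\le\Lambda$ such that every solution of (OS) satisfies

$$|\Delta^2r|\le\Lambda\ \text{ a.e.},\qquad \operatorname{sign}(t)\,\Delta^2r\le-\kappa\ \text{ a.e. in }G\cap\{t\ne0\}. \tag{2.3}$$

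On $\mathbb T\setminus\operatorname{supp}r$ we have $s=0$, $u=u^\dagger$, and $p=\zeta=-\alpha w$. By continuity and (A3), the closure of this set lies in $G$.

**2.2. Nondegeneracy and stability.** The following criterion is obtained by the energy method for compact support; cf. [3].

**Lemma 2.3.** *There is $\theta\in(0,1)$ such that the following holds for every solution of* (OS). *If $\rho\le1$, $B_\rho(x)\subset G$, and*

$$\sup_{B_\rho(x)}|r|\le\theta\rho^4,\qquad |P\cap B_\sigma(x)|\le\theta\sigma^d\quad\text{for all }\sigma\le\rho,$$

*then $r(x)=0$.*

*Proof.* Let $v=\rho^{-4}r(x+\rho\,\cdot)$ on $B_1$. By (2.3), $v\Delta^2v\le-\kappa|v|$ outside a set of measure at most $\theta$, and $|v\Delta^2v|\le\Lambda\theta$ throughout. The Caccioppoli inequality (A.1) gives

$$\|v\|_{H^2(B_{1/2})}\le C\theta,\qquad \|v\|_{L^1(B_{1/2})}\le C\theta^2.$$

For $d\le3$, $H^2$ embeds compactly into the continuous functions. Ehrling's lemma thus gives $\sup_{B_{1/2}}|v|\le\varepsilon\theta+C_\varepsilon\theta^2$ for every $\varepsilon>0$. For $\varepsilon=1/32$ and small $\theta$, this is at most $\theta/16$. The hypotheses therefore hold with $\rho/2$ in place of $\rho$, and iteration proves the claim. ∎

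Applying the lemma at nearby points where $r\ne0$, we obtain

$$\sup_{B_\rho(x)}|r|\ge\theta\rho^4\qquad\text{if }x\in\operatorname{supp}r,\ \ B_\rho(x)\subset G\setminus P,\ \ \rho\le1. \tag{2.4}$$

**Lemma 2.4.** *Let $(u,p)$ and $(\tilde u,\tilde p)$ be stationary pairs with $|p|,|\tilde p|\le1$, and let $q=\tilde p-p$. Then*

$$\tfrac\alpha2\|e\|^2+\langle q,z\rangle\le C\|z\|^2,\qquad |\langle q,\varphi\rangle|\le C\|e\|\,\|\varphi\|_{H^2}\quad(\varphi\in H^2(\mathbb T)). \tag{2.5}$$

*If $|\{z\ne0\}|$ is sufficiently small, then*

$$\tfrac\alpha4\|e\|^2\le-\langle q,z\rangle. \tag{2.6}$$

*Proof.* Test $(-\Delta+u)z=-e\tilde y$ with $\alpha\psi$, and $(-\Delta+\tilde u)z=-ey$ with $\alpha\tilde\psi$. Subtraction gives

$$\alpha\|e\|^2+\langle q,z\rangle=\alpha\int(\psi+\tilde\psi)ez.$$

This implies the first estimate. The second follows from (2.1), because $\|\tilde\psi-\psi\|+\|z\|\le C\|e\|$. For (2.6), note that $\|z\|^2\le C|\{z\ne0\}|\,\|e\|^2$ by (1.2). ∎

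**Corollary 2.5.** *If $|P|$ is sufficiently small, then* (P) *has a unique minimizer. It solves* (OS) *with $G=\mathbb T$, $\|r\|_\infty\le\theta$, and $|\{r\ne0\}|\le C|P|$. Its support $\operatorname{supp}r$ lies within distance $C|P|^{1/d}$ of $P$.*

*Proof.* Lemmas 2.1 and 2.2 give (OS), $G=\mathbb T$, and $\|r\|_\infty\le\theta$. If $r(x)\ne0$, Lemma 2.3 provides $\sigma\le1$ with $|P\cap B_\sigma(x)|>\theta\sigma^d$. This gives the distance bound, and the Hardy–Littlewood maximal inequality gives the measure bound. For two minimizers we have $qz\ge0$, so (2.6) gives uniqueness. ∎

## 3. Lower bounds

Fix a solution $(u,p)=(u_\alpha,p_\alpha)$ of (OS), and define $E(\beta)$ by (1.1). From now on, constants in convergence rates may depend on this solution and on the noise, but not on $\beta$.

**3.1. The barrier.** No smallness of the noise is needed in this subsection. We first show that the sign of the residual cannot be reproduced by an affine function near a point where it vanishes to high order.

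**Lemma 3.1.** *Let $v\in W^{4,4}$ near $0$, with $v\Delta^2v\le0$ and $D^jv(0)=0$ for $0\le j\le3$. If $\ell v\ge0$ near $0$ for some affine function $\ell\not\equiv0$, then $v=0$ near $0$.*

*Proof.* If $\ell(0)\ne0$, replace $\ell$ by the constant $\ell(0)$. Then $\ell$ is homogeneous of degree $k\in\{0,1\}$. Since $\Delta^2v=0$ a.e. on $\{v=0\}$, we have $\ell\Delta^2v\le0$ a.e. Set

$$m_g(\sigma)=\sigma^{-k}\int_{S^{d-1}}g(\sigma\nu)\ell(\nu)\,d\nu.$$

Green's formula gives

$$\sigma^{d-1+2k}\,m_g'(\sigma)=\int_{B_\sigma}\ell\,\Delta g.$$

Both $v$ and $\Delta v$ are $o(|x|)$, so $m_v(0+)=m_{\Delta v}(0+)=0$. Taking $g=\Delta v$ yields $m_{\Delta v}\le0$, and hence $\int_{B_\sigma}\ell\Delta v\le0$. Taking $g=v$ then yields $m_v\le0$. As $\ell v\ge0$, it follows that $v=0$ near $0$. ∎

Call $x\in\operatorname{supp}r$ an *$h$-contact point* if $B_{3h}(x)\cap P=\emptyset$ and $x$ lies on the boundary of a ball of radius $h$ on which $r=0$. Let $N(h)$ be the largest number of $h$-contact points whose balls $B_{3h}(x)$ are disjoint. Each such point forces a fixed amount of error.

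**Proposition 3.2.** *There are $c,h_0>0$ such that $E(h^4)^2\ge c\,N(h)\,h^{4+d}$ for $h\le h_0$.*

*Proof.* Suppose not. Then there are $h=h_n\to0$, coefficients $\tilde u\in U$, and weights $0\le\omega\le h^{-4}$ such that $N(h)\ge1$ and

$$\|e\|^2+\|F_\omega(\tilde u)\|^2=o\big(N(h)h^{4+d}\big).$$

We omit the index $n$ where possible. Since $N(h)h^d$ is bounded, (1.2) shows that $z\to0$ uniformly. In particular, $\tilde y$ is bounded away from zero.

Put $g=|e|+|z|+|D^2z|+|F_\omega(\tilde u)|$. By (1.2) and the disjointness of the balls, some $h$-contact point $x_n$ satisfies

$$\int_{B_{3h}(x_n)}g^2=o(h^{4+d}). \tag{3.1}$$

The point $x_n$ belongs to the closure of $\mathbb T\setminus\operatorname{supp}r$, which is a compact subset of $G$. Hence $B_{3h}(x_n)\subset G$ for large $n$. Let $\tilde p=\omega(\tilde y-y^\delta)$, and define on $B_3$

$$v_n=h^{-4}r(x_n+h\,\cdot),\qquad \tilde v_n=h^{-4}(r+z)(x_n+h\,\cdot),$$
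$$p_n=p(x_n+h\,\cdot),\qquad \tilde p_n=\tilde p(x_n+h\,\cdot).$$

*Step 1: the rescaled fit has a nonzero limit.* Since $\Delta^2r\in L^\infty(\mathbb T)$, the Calderón–Zygmund estimate gives $D^4r\in\mathrm{BMO}$ [11, Chap. IV]. The BMO seminorm is scale invariant. By the John–Nirenberg inequality, $D^4v_n$ minus its mean is therefore bounded in $L^4(B_3)$.

Each $v_n$ vanishes on a unit ball in $B_3$. So the means are bounded too, and by Poincaré's inequality $v_n$ is bounded in $W^{4,4}(B_3)$. Along a subsequence, $v_n\to v$ weakly in $W^{4,4}$ and strongly in $C^3$. The limit satisfies $v\Delta^2v\le0$ and $D^jv(0)=0$ for $j\le3$. By (2.4), it vanishes on no neighborhood of $0$.

*Step 2: the states differ by almost affine functions.* By (3.1),

$$\|D^2(\tilde v_n-v_n)\|^2_{L^2(B_3)}=h^{-4-d}\int_{B_{3h}(x_n)}|D^2z|^2\to0.$$

As $d\le3$, there are affine functions $\ell_n$ with $\tilde v_n-v_n-\ell_n\to0$ uniformly on $B_3$.

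*Step 3: the multipliers are weakly close.* Let $\tilde\psi=\alpha^{-1}(-\Delta+\tilde u)^{-1}\tilde p$. Then $\tilde y\tilde\psi=\tilde u-F_\omega(\tilde u)/\alpha$. Consequently $|\tilde\psi-\psi|\le Cg$ and $|\tilde u\tilde\psi-u\psi|\le C(g+g^2)$. We also have

$$\tilde p-p=\alpha\big(-\Delta(\tilde\psi-\psi)+\tilde u\tilde\psi-u\psi\big).$$

For $\varphi\in C_c^\infty(B_3)$, (3.1) and the Cauchy–Schwarz inequality now give

$$\Big|\int(\tilde p_n-p_n)\varphi\Big|\le C_\varphi h^{-d}\int_{B_{3h}(x_n)}(h^{-2}g+g^2)\to0.$$

*Step 4: the bound on the weights.* There is no noise in $B_{3h}(x_n)$. Thus $\tilde p_n=\omega_n\tilde v_n$ with $0\le\omega_n\le1$.

Suppose that $0<v(x)<1/2$, and let $B'$ be a small closed ball about $x$ on which this remains true. For large $n$, $p_n=1$ on $B'$. Apply Step 3 with $\varphi\ge0$ supported in $B'$ and $\int\varphi=1$. Since $\tilde p_n\le\max(\tilde v_n,0)$, we get $\max_{B'}\tilde v_n\ge1-o(1)$. By Step 2, $\max_{B'}\ell_n\ge1/4$ for large $n$. In the same way, $-1/2<v(x)<0$ implies $\min_{B'}\ell_n\le-1/4$ for large $n$.

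At least one of these cases occurs, so $\ell_n\not\equiv0$ for large $n$. After normalization, a subsequence of $\ell_n$ converges to an affine function $\ell\not\equiv0$. Passing to the limit and then shrinking $B'$ gives $\ell v\ge0$ wherever $|v|<1/2$. This contradicts Step 1 and Lemma 3.1. ∎

A *junction point* is a point of $\partial(\operatorname{supp}r)\setminus P$. At such a point the fit passes from exact to inexact, although the data nearby are clean.

**Theorem 3.3.** *If a solution of* (OS) *has a junction point, then $E(\beta)\ge c\beta^{5/8}$ for some $c>0$ and all sufficiently small $\beta$.*

*Proof.* Take a ball $B$ about the junction point whose closure does not meet $P$. It contains a closed ball $B^0$ disjoint from $\operatorname{supp}r$, and a translate $B^0+\tau$ contained in $\{r\ne0\}$.

For small $h$, place at least $ch^{1-d}$ closed balls of radius $h$ inside $B^0$. Choose their centers at mutual distance at least $8h$ on a hyperplane orthogonal to $\tau$. Move each ball in the direction $\tau$ until it first meets $\operatorname{supp}r$. This happens within $B$, by convexity.

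Choose one meeting point for each ball. These are $h$-contact points at mutual distance at least $6h$, so $N(h)\ge ch^{1-d}$. Proposition 3.2 with $h=\beta^{1/4}$ gives $E(\beta)^2\ge ch^5=c\beta^{5/4}$. ∎

In particular, consider the function space version of [6, Algorithm 1]. Any iterate in $U$ that it accepts at a small level $\beta$ with tolerance $\mathrm{tol}$ is at least $c\beta^{5/8}-\mathrm{tol}$ away from such a solution.

**3.2. Existence of junction points.** For $d\ge2$ we use the principle that a source with a corner must radiate, known from scattering theory [4].

**Theorem 3.4.** *For every compact $\Omega_0\subset\Omega$ there is $\eta>0$ such that the following hold for the minimizer of* (P), *whenever $P\cap\overline\Omega\subset\Omega_0$ and $|P|\le\eta$.*

(i) *If $d\in\{2,3\}$ and $\xi$ is any nonzero pixel noise, there is a junction point.*

(ii) *Let $d=1$ and $\xi=\xi_1\mathbf 1_{(a,b)}+\xi'$. Here $b$, the number $\xi_1\ne0$, and the bounded function $\xi'$ supported in $[b,1)$ are fixed. Then there is a junction point for all but countably many admissible $a<b$.*

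*In these cases $E(\beta)\ge c\beta^{5/8}$ for small $\beta$.*

*Proof.* By Corollary 2.5 we can choose $\eta$ so that $K=\operatorname{supp}r\cap\overline\Omega$ is compact in $\Omega$ and (2.6) applies to any two of the minimizers. By (2.3), $r$ cannot vanish on an open set on which $\xi\ne0$.

(i) Every corrupted pixel lies in $K$. Suppose there is no junction point. Then each clean open pixel is either contained in $K$ or disjoint from it, so $K$ is a union of closed pixels.

Let $x_0$ minimize the sum of the coordinates over $K$. Near $x_0$, the set $K$ coincides with $x_0+O$, where $O=[0,\infty)^d$. The single pixel of $K$ at $x_0$ is corrupted, since otherwise $x_0$ would be a junction point. As $r(x_0)=0$, the multiplier $p$ is a constant $\pm1$ in this pixel near $x_0$.

The functions $h^{-4}r(x_0+h\,\cdot)$ vanish on a fixed unit ball in $B_3$. As in Step 1 above, a subsequence converges as $h\to0$ to a function $v$ supported in $O$. By (2.2) and the continuity of $y$ and $\zeta$,

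$$\Delta^2v=\gamma\mathbf 1_O\ \text{ in }B_3,\qquad\gamma\ne0.$$

The distribution $V=\partial_1\cdots\partial_dv$ satisfies $\Delta^2V=\gamma\delta_0$. It is analytic on the connected set $B_3\setminus\{0\}$ and vanishes outside $O$. Hence it is supported at $0$, and its Fourier transform is a polynomial. This is incompatible with $|k|^4\widehat V(k)=\gamma$.

(ii) We have $(a,b)\subset K$. If $\min K<a$, then $\min K$ is a junction point. Otherwise call $a$ exceptional. In that case $r=0$ on $(-1,a]$, and $|r(x)|\le\Lambda(x-a)^4$ for $x>a$.

Fix $\lambda>0$ with $\Lambda(2\lambda)^4<|\xi_1|$. Let $\tilde a<a\le b-\lambda$ be exceptional, with $\tau=a-\tilde a\le\lambda$, and compare the two minimizers. Each multiplier equals $-\alpha w$ to the left of its own endpoint, and $-\operatorname{sign}\xi_1$ from there to $a+\lambda$. Thus

$$q=(\alpha w-\operatorname{sign}\xi_1)\mathbf 1_{(\tilde a,a)}\quad\text{on }(-1,a+\lambda).$$

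Use (2.5) with a cutoff that equals $1$ on $(-1,a]$ and $0$ on $[a+\lambda,1)$. Since $|\alpha w|\le1/2$, this gives $\tau\le C_\lambda\|e\|$.

On the other hand, the two data agree outside $(\tilde a,a)$, so $qz\ge0$ there. On $(\tilde a,a)$ we have $|z|\le\Lambda\tau^4$. Hence (2.6) gives $\|e\|^2\le C\tau^5$.

Together these estimates bound $\tau$ below by a positive number depending on $\lambda$. So only finitely many exceptional values lie below $b-\lambda$. Now let $\lambda\to0$. The last assertion follows from Theorem 3.3. ∎

## 4. Sharpness and examples

We now take $|P|$ small, so that Corollary 2.5 applies. For small $\beta$, Lemma 2.1 shows that every minimizer $u_\beta$ of (P$_\beta$) satisfies

$$E(\beta)\le\|u_\beta-u_\alpha\|. \tag{4.1}$$

We write $\asymp$ for two-sided bounds up to constants as $\beta\to0$.

**4.1. Convergence of Huber smoothing.** Let $t=S(u_\alpha)-y^\delta$ and $\mu(\varepsilon)=|\{0<|t|<\varepsilon\}|$. The next proof adapts the source–measure argument of [8, 12] to the nonconvex problem (P).

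**Theorem 4.1.** *Let $\xi$ take countably many values, and let $|P|$ be sufficiently small. For small $\beta$, every minimizer of* (P$_\beta$) *satisfies*

$$\|u_\beta-u_\alpha\|^2\le C\big(\beta\mu(2\beta)+\beta^{3/2}\big).$$

*In particular, $\|u_\beta-u_\alpha\|=o(\beta^{1/2})$.*

*Proof.* We use Lemma 2.4 with $(u,p)=(u_\alpha,p_\alpha)$ and $(\tilde u,\tilde p)=(u_\beta,p_\beta)$. Let $Z=\{t=0\}$. This set is covered by countably many level sets of $r$, so $\Delta^2r=0$ and $p=\zeta$ a.e. on $Z$. By Corollary 2.5, $|\mathbb T\setminus Z|\le C|P|$.

Put $m=t+z-\beta\tilde p$. The Huber relation gives $\tilde pm=|m|$ and $|m|\le|t+z|$. Hence $qm\ge0$ everywhere and $qm\ge|m|/4$ on $Z$. Also $-qt=|q||t|$.

Let $\zeta_h$ be a mollification of $\zeta\in H^1$ at scale $h=\beta^{1/4}$, so that $\|\zeta-\zeta_h\|\le Ch$ and $\|\zeta_h\|_{H^2}\le C/h$. Write

$$qz=qm+\big[|q||t|+\beta q(p-\zeta)\big]+\beta\big[q^2+q(\zeta-\zeta_h)\big]+\beta q\zeta_h.$$

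The first bracket is at least $-4\beta\mathbf 1_{\{0<|t|<2\beta\}}$. The second is at least $-(\zeta-\zeta_h)^2/4$. Both parts of (2.5) now yield

$$\tfrac\alpha2\|e\|^2+\tfrac14\|m\|_{L^1(Z)}\le C_1\|z\|^2+4\beta\mu(2\beta)+C\beta^{3/2}+C\beta^{3/4}\|e\|,$$

with $C_1$ independent of the noise. On $Z$ we have $z=m+\beta\tilde p$ and $|m|\le|z|$. Hence, by (1.2),

$$\|z\|^2\le C_2|P|\,\|e\|^2+2\|z\|_\infty\|m\|_{L^1(Z)}+2|\mathbb T|\beta^2,$$

where $C_2$ is also independent of the noise. By Lemma 2.1, $\|z\|_\infty$ is small when $|P|$ and $\beta$ are small. The first two terms can therefore be absorbed on the left, and Young's inequality gives the estimate. Finally, $\mu(\varepsilon)\to0$ as $\varepsilon\to0$. ∎

In one dimension the measure condition need not be assumed. The following lemma is proved in Appendix A.

**Lemma 4.2.** *Let $J$ be a bounded interval and $t\in W^{4,\infty}(J)$, with $|t''''|\le\Lambda$ and $t\,t''''\le-\kappa|t|$. Then, for all $\varepsilon>0$,*

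$$|\{x\in J:0<|t(x)|<\varepsilon\}|\le C(\kappa,\Lambda)\,\varepsilon^{1/4}.$$

**Theorem 4.3.** *Let $d=1$ and let $\xi$ be step noise with $|P|$ sufficiently small. Then $\|u_\beta-u_\alpha\|\le C\beta^{5/8}$ for small $\beta$. If there is a junction point, as in the generic case of Theorem 3.4(ii), then*

$$E(\beta)\asymp\|u_\beta-u_\alpha\|\asymp\beta^{5/8}.$$

*Proof.* By (2.3), Lemma 4.2 applies on each interval where $\xi$ is constant. So $\mu(\varepsilon)\le C\varepsilon^{1/4}$. Combine Theorems 4.1 and 3.3 with (4.1). ∎

**4.2. A round outlier.** The same order is attained in higher dimensions.

**Theorem 4.4.** *Let $d\in\{2,3\}$, let $f$ and $u^\dagger$ be constant, and let $\xi=\mathbf 1_{B_\rho(0)}$ with $\rho$ sufficiently small. Then $E(\beta)\asymp\|u_\beta-u_\alpha\|\asymp\beta^{5/8}$.*

*Proof.* Within $\Omega$, the function $r$ is supported in $B_{C\rho}$, and $u,y,p$ are constant outside this ball. Rotating them gives another solution of (OS), which coincides with the first by (2.6). Thus $r$ is radial.

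On $B_\rho$ we have $t\le\theta-1<0$, so $\Delta^2r\ge\kappa$ there. Since $\int_\Omega\Delta^2r=0$, the support of $r$ extends beyond $\overline B_\rho$. Its outermost sphere consists of junction points, and Theorem 3.3 gives the lower bound.

On $[\rho,1]$ the radial profile satisfies

$$r''''=\Delta^2r+O(|r'|+|r''|+|r'''|).$$

Near a radius where $r,r',r'',r'''$ all vanish, Lemma 4.2 applies with $\kappa/2$ and $2\Lambda$. Near any other radius, (A.2) bounds the measure of $\{|r|<\varepsilon\}$ by $C\varepsilon^{1/3}$. A finite cover gives $\mu(\varepsilon)\le C\varepsilon^{1/4}$ for small $\varepsilon$. Theorem 4.1 and (4.1) complete the proof. ∎

**4.3. Outliers on many scales.** With infinitely many outliers, every choice of weights can be forced to converge more slowly.

**Theorem 4.5.** *Let $d=1$. In each of the following statements the noise takes only the values $0$ and $1$, and $|P|$ can be made arbitrarily small.*

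(i) *For every $D\in(0,1)$ there is noise with $E(\beta)\asymp\|u_\beta-u_\alpha\|\asymp\beta^{(5-D)/8}$.*

(ii) *For every positive function $\gamma$ with $\gamma(\beta)\to0$ as $\beta\to0$, there is noise with*

$$\limsup_{\beta\to0}\frac{E(\beta)}{\beta^{1/2}\gamma(\beta)}=\infty.$$

*Proof.* Let $L=18/\theta$, and let $l_j>0$ have a small sum. Place consecutive intervals $J_j\subset\Omega$ of lengths $Ll_j$. Let $I_j\subset J_j$ be concentric of length $l_j$, and put $\xi=\sum_j\mathbf 1_{I_j}$.

Suppose $x$ lies outside the middle halves of all $J_j$ and of their mirror images. If $B_\sigma(x)$ meets $I_j$, then $\sigma\ge Ll_j/8$, so $J_j\subset B_{9\sigma}(x)$. The same applies to the mirror images. Hence $|P\cap B_\sigma(x)|\le18\sigma/L=\theta\sigma$, and Lemma 2.3 with $\rho=1$ gives $r(x)=0$.

It follows that $\int_{J_j}r''''=0$. Since $r''''\ge\kappa$ on $I_j$, the set $\operatorname{supp}r\cap(J_j\setminus I_j)$ has measure at least $\kappa l_j/\Lambda$. One of the two extreme points of $\operatorname{supp}r\cap J_j$ is therefore at distance at least $\kappa l_j/(2\Lambda)$ from $I_j$. If $l_j\ge C_0h$ with $C_0=6\Lambda/\kappa$, it is an $h$-contact point whose ball $B_{3h}$ lies in $J_j$.

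For the upper bound, note that $|t|\ge1-\theta$ on $I_j$, and apply Lemma 4.2 to both components of $J_j\setminus I_j$. With $h=\beta^{1/4}$, Proposition 3.2 and Theorem 4.1 give

$$c\,h^5\,\#\{j:l_j\ge C_0h\}\le E(\beta)^2\le\|u_\beta-u_\alpha\|^2\le Ch^4\sum_j\min(l_j,h)+Ch^6.$$

For (i), let $l_j$ be a small multiple of $j^{-1/D}$. Both outer expressions are then of order $h^{5-D}$.

For (ii), choose $h_k\to0$ so that $\sum_k(\gamma_k+h_k)$ is small, where $\gamma_k=\gamma(h_k^4)$. For each $k$, use $\lceil\gamma_k/h_k\rceil$ outliers of length $C_0h_k$. Then $E(h_k^4)^2\ge ch_k^4\gamma_k$ for large $k$, so the quotient is at least $c\gamma_k^{-1/2}$. ∎

## 5. Conclusion

For the inverse potential problem under (A1)–(A3), with countably valued noise of small support, the convergence statement [6, Theorem 3.2] holds for the whole family with rate $o(\beta^{1/2})$. No better rate holds for this class. A single junction point limits every weighting of size $1/\beta$ to the order $\beta^{5/8}$, so accuracy $\varepsilon$ requires weights of order at least $\varepsilon^{-8/5}$. For generic step noise of small support in one dimension, Huber smoothing is optimal among all such weightings up to a constant.

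For general pixel noise in two and three dimensions, we have only placed the Huber error between $c\beta^{5/8}$ and $o(\beta^{1/2})$. Theorem 4.1 would close this gap if $\mu(\varepsilon)=O(\varepsilon^{1/4})$. Methods that carry a multiplier from one step to the next, such as augmented Lagrangian methods, are not covered by (1.1).

## Appendix A. Auxiliary estimates

**A.1. Caccioppoli inequality.** Fix $\chi\in C_c^\infty(B_1)$ with $\chi=1$ on $B_{1/2}$. Then, for $v\in H^4(B_1)$,

$$\int\chi^4v\,\Delta^2v\ge\tfrac12\|\Delta(\chi^2v)\|^2-C\|v\|^2. \tag{A.1}$$

To see this, put $g=\chi^2v$ and $T=\Delta g-\chi^2\Delta v=2\nabla(\chi^2)\cdot\nabla v+v\Delta(\chi^2)$. A direct calculation gives

$$\Delta v\,\Delta(\chi^4v)=(\Delta g-T)(\Delta g+T+8|\nabla\chi|^2v).$$

Integration by parts yields

$$\|T\|^2\le C\int\chi^2|\nabla v|^2+C\|v\|^2\le C\|v\|\big(\|\Delta g-T\|+\|v\|\big).$$

Thus $\|T\|\le\varepsilon\|\Delta g\|+C_\varepsilon\|v\|$ for every $\varepsilon>0$, and (A.1) follows.

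**A.2. Proof of Lemma 4.2.** We use the classical sublevel estimate (see [5]): if $v\in C^j$ and $|v^{(j)}|\ge c>0$ on an interval, with $j\ge1$, then on that interval

$$|\{|v|<\varepsilon\}|\le C_j(\varepsilon/c)^{1/j}. \tag{A.2}$$

First consider $v$ on $[0,1]$ with $|v''''|\le\Lambda$, and put $A=\max_{j\le3}|v^{(j)}(0)|$. We claim that there is $A_0=A_0(\Lambda)\ge1$ such that $A\ge A_0$ implies

$$|\{|v|<\varepsilon\}|\le C\varepsilon^{1/3},\qquad\int_0^1|v|\ge1. \tag{A.3}$$

For large $A$, Taylor's formula shows that $\max_{j\le3}|v^{(j)}|/A$ is bounded below on $[0,1]$. It also shows that the functions $v^{(j)}/A$, $j\le3$, are Lipschitz. Both constants are absolute. So $[0,1]$ splits into boundedly many intervals, on each of which one fixed $|v^{(j)}|/A$ is bounded below. By (A.2), $|\{|v|<\varepsilon\}|\le C(\varepsilon/A)^{1/3}$. Both claims follow if $A_0$ is large.

Now let $Q=t't''-t\,t'''$, a standard quantity in fourth-order oscillation theory. It satisfies

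$$Q'=(t'')^2-t\,t''''\ge\kappa|t|.$$

Thus $\{Q=0\}$ is empty or an interval in whose interior $t=0$. Reflection exchanges the roles of $\{Q<0\}$ and $\{Q>0\}$, so it suffices to treat the latter.

Start at any $x_0$ with $Q(x_0)>0$. As long as $x_k\in J$, set

$$\lambda_k=\frac{Q(x_k)^{1/5}}{2A_0},\qquad x_{k+1}=x_k+\lambda_k,\qquad v_k=\lambda_k^{-4}\,t(x_k+\lambda_k\,\cdot).$$

Here $t$ is continued beyond $J$ by its cubic Taylor polynomial. With $H=\max_{j\le3}|t^{(j)}(x_k)|^{1/(4-j)}$ we have $Q(x_k)\le2H^5$. Hence $H\ge A_0\lambda_k$, and (A.3) applies to $v_k$.

If $x_{k+1}\in J$, the second part of (A.3) gives $Q(x_{k+1})\ge Q(x_k)+\kappa\lambda_k^5$. So $\lambda_{k+1}\ge(1+c)\lambda_k$ with $c=c(\kappa,\Lambda)>0$. The first part then gives

$$|\{x\in J:x\ge x_0,\ |t(x)|<\varepsilon\}|\le\sum_k\min\big(\lambda_k,\ C\varepsilon^{1/3}\lambda_k^{-1/3}\big)\le C\varepsilon^{1/4},$$

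where the sum is split at $\lambda_k=\varepsilon^{1/4}$. The constant does not depend on $x_0$. Letting $x_0$ decrease to $\inf\{Q>0\}$ completes the proof. ∎
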